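# Private Linear Regression with the Optimal Leading Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the sample complexity of $(\varepsilon,\delta)$-differentially private (DP) linear regression in the high-privacy regime, including its leading constant. For $d$-dimensional Gaussian covariates with an arbitrary unknown covariance, we give a polynomial-time algorithm that reaches error $\alpha$ with

$$n=(\pi+o(1))\,\frac{d}{\alpha\varepsilon}$$

samples. We prove that no private algorithm achieves a constant below $\pi$, even with unlimited time and known covariance. These results hold when $\varepsilon\ll\alpha\ll1$ by factors polylogarithmic in $d/\delta$, $1/\varepsilon$ is at most polynomial in $d$, and $\exp(-d^{c})\le\delta\le1/n$ for a constant $c>0$. In this regime, the STAR algorithm of Rubinstein, Ge and Hopkins uses

$$n_{\rm STAR}=\widetilde O\left(\frac{d\log(1/\delta)}{\alpha\varepsilon}\right).$$

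Our algorithm rests on a new *filter-test-steer* mechanism. It builds Gaussian noise gradually and weights each record according to the noise accumulated in its direction. The privacy loss then behaves like a random sign instead of a Gaussian.

**Keywords:** differential privacy; linear regression; sharp constants; high-dimensional

## 1 Introduction

Linear regression is a basic test of what differential privacy costs in high dimensions. The main difficulty is the unknown covariance of the covariates. An accurate algorithm must shape its noise according to this matrix, often with too few samples to release the matrix itself.

Rubinstein et al. (2026) gave an efficient algorithm, STAR, whose sample complexity is nearly linear in both $d$ and $1/\varepsilon$ and does not depend on the condition number. Its privacy term exceeds the known lower bound $\Omega(d/(\alpha\varepsilon))$ by a factor of $\log(1/\delta)$, further logarithms, and an unspecified constant.

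We close this gap completely in the regime where the privacy term dominates. Our first contribution is an algorithm and a lower bound that agree up to a factor $1+o(1)$. To our knowledge, the constant was not known even for exponential-time algorithms. Our second contribution is the mechanism behind the algorithm, which releases a sum of vectors with less noise than the Gaussian mechanism.

### 1.1 Results

**Definition 1.1 (Differential privacy).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(X)\in E]\le e^\varepsilon\Pr[\mathcal A(X')\in E]+\delta$ for every event $E$, whenever $X'$ is obtained from $X$ by replacing one record.

Privacy must hold on all inputs. Accuracy is measured in the same model as for STAR.

**Definition 1.2 (Linear Gaussian model).** The records $(x_i,y_i)$ are i.i.d., with $x_i\sim\mathcal N(0,\Sigma)$ and $y_i\mid x_i\sim\mathcal N(x_i^\top\beta^\star,\sigma^2)$. The parameters $\Sigma\succ0$, $\sigma>0$ and $\beta^\star\in\mathbb R^d$ are unknown and unrestricted. The *error*, or normalized excess risk, of $\hat\beta$ is $\|\hat\beta-\beta^\star\|_\Sigma/\sigma$, where $\|v\|_\Sigma^2=v^\top\Sigma v$.

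Our algorithm is FTSR (*Filter-Test-Steer Regression*). Running times refer to real arithmetic with exact sampling.

**Theorem 1.3 (Privacy and utility of FTSR).** *For every integer $A\ge1$ there is a constant $C$ with the following property. Let $\varepsilon,\delta\in(0,1)$ and $L=\log(10n/\delta)$, and suppose that*

$$d\ge L^C,\qquad n\le d^A,\qquad L^{C}\,\frac d\varepsilon\le n\le L^{-C}\,\frac d{\varepsilon^2}.$$

*Then FTSR (Algorithm 3) is $(\varepsilon,\delta)$-DP and runs in polynomial time on every input. On data from Definition 1.2, with probability at least $1-\delta$ its error is at most*

$$\Big(1+\frac5L\Big)\frac{\pi d}{n\varepsilon}.$$

**Theorem 1.4 (Optimality of $\pi$).** *Let $\varepsilon\le1$, $n\ge d/\varepsilon$ and $\delta\le1/n$. For every $(\varepsilon,\delta)$-DP estimator there is a $\beta^\star$ such that, with $\Sigma=I$ and $\sigma=1$, the error is at least*

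$$(1-2d^{-1/4})\,e^{-2\varepsilon}\,\frac{\pi d}{n\varepsilon}$$

*with probability $1-O(d^{-1/4})$.*

The hypotheses of Theorem 1.3 force $\varepsilon\le L^{-2C}$, so the two bounds match as $d\to\infty$. The best possible success probability therefore jumps from $o(1)$ to $1-o(1)$ at $n=\pi d/(\alpha\varepsilon)$. Up to powers of $L$, the range $d/\varepsilon\ll n\ll d/\varepsilon^2$ is the range in which STAR applies and the earlier ISSP algorithm does not.

| Paper | Sample complexity | Method | Poly-time? |
|---|---|---|---|
| Liu et al. (2022) | $\widetilde O\big(\frac d{\alpha^2}+\frac{d+\log(1/\delta)}{\alpha\varepsilon}\big)$ | HPTR | No |
| Liu et al. (2023) | $\widetilde O\big(\frac d{\alpha^2}+\frac{\sqrt\kappa\, d\log(1/\delta)}{\alpha\varepsilon}\big)$ | DP-SGD | Yes |
| Brown et al. (2024) | $\widetilde O\big(\frac d{\alpha^2}+\frac{d\sqrt{\log(1/\delta)}}{\alpha\varepsilon}+\frac{d\log^2(1/\delta)}{\varepsilon^2}\big)$ | ISSP | Yes |
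| Anderson et al. (2025) | $\widetilde O\big(\frac{d^2}{\alpha^2}+\frac d{\alpha\varepsilon}+\frac{\log(1/\delta)}\varepsilon\big)$ | SoS | Yes |
| Rubinstein et al. (2026) | $\widetilde O\big(\frac d{\alpha^2}+\frac{d\log(1/\delta)}{\alpha\varepsilon}\big)$ | STAR | Yes |
| **Theorems 1.3 and 1.4** | $(\pi+o(1))\frac d{\alpha\varepsilon}$, optimal | FTS | Yes |

*Table 1: Sample complexities in the regime of Theorems 1.3 and 1.4. Here $\kappa$ is the condition number of $\Sigma$.*

The improvement is asymptotic and concerns samples only. FTSR calls STAR as a subroutine, and its running time is a much larger polynomial. We claim no improvement outside the stated regime, for instance when $\alpha$ is constant or comparable to $\varepsilon$.

### 1.2 Techniques

This section is an informal overview. The proofs are in the appendices.

#### 1.2.1 Setting and Challenges

**The Gaussian Mechanism.** Suppose we release $\varepsilon_0\sum_ju_j+W$, where the $u_j$ are unit vectors and $W\sim\mathcal N(0,I)$. The privacy loss of inserting $u$ is about $\varepsilon_0\langle u,W\rangle$. Its tail forces $\varepsilon_0\approx\varepsilon/\sqrt{\log(1/\delta)}$, so a typical run uses little of the privacy budget. We would prefer the loss to be $\varepsilon_0\operatorname{sign}\langle u,W\rangle$. This permits $\varepsilon_0\approx\varepsilon/2$, since a replacement is one deletion and one insertion.

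**Steering.** Let $W$ be the endpoint of a Brownian motion $W_t$, and put $B_t=\langle u,W_t\rangle$. Itô's formula writes a smoothed sign of $B_1$ as $\int_0^1H_t'(B_t)\,dB_t$, where $H_t'$ is a multiple of the heat kernel. If record $u$ contributes the drift $\varepsilon_0H_t'(B_t)u$, then its privacy loss is, to first order, $\varepsilon_0$ times this bounded integral. Its average weight is about $\sqrt{2/\pi}$.

**Interference.** Two neighboring datasets explain the same output by different noise paths. Changing one record therefore changes the weights of all the others. This obstacle is real, because the factor $\sqrt{\log(1/\delta)}$ is necessary for sums of worst-case vectors (Steinke & Ullman, 2016).

#### 1.2.2 Filter-Test-Steer: A New DP Mechanism

We show that interference is negligible if the vectors are nearly orthogonal and a few of their moment tensors are small. Both properties must be enforced while spending only $o(\varepsilon)$.

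The *filter* joins correlated vectors by edges and keeps the vertices left unmatched by a greedy matching. One insertion changes this set in exactly one vertex, so no constant factor is lost.

The *test* checks the tensor norms. These have sensitivity about $1$, too large for the required resolution $o(1/\varepsilon)$. After filtering, however, few records can influence a smoothed norm appreciably. Subtracting their first-order contributions gives a score of sensitivity $o(1)$.

#### 1.2.3 FTSR: Filter-Test-Steer Regression

We compute a rough estimate $\beta_0$ with STAR on an $o(1)$ fraction of the data. We then apply FTS to the vectors $\operatorname{sign}(y_j-x_j^\top\beta_0)x_j$, whose mean is about $\sqrt{2/\pi}\,\Sigma(\beta^\star-\beta_0)/\sigma$. Finally, we multiply the result by $\Sigma^{-1}$, which is itself a low-accuracy regression problem. The two factors $\sqrt{2/\pi}$ and the factor $\varepsilon/2$ multiply to $\varepsilon/\pi$.

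### 1.3 Related Work

**Private Regression.** Rubinstein et al. (2026) is the closest work, and its cross-leverage test also exploits near-orthogonality. Beyond Table 1, recent papers treat general designs (Chen et al., 2025), heavy-tailed noise (Chang et al., 2026), fast sketching (Lev et al., 2026) and computational barriers (Adil et al., 2026). Our lower bound sharpens the score attack of Cai et al. (2023). The product of signs that we imitate also underlies regression depth (Rousseeuw & Hubert, 1999).

**Stability and Privacy.** We use the stable covariance estimator of Brown et al. (2023), the privacy of Gaussian samples (Alabi et al., 2023), and propose-test-release (Dwork & Lei, 2009). Filtering by a pairwise relation appears in FriendlyCore (Tsfadia et al., 2022). The stability of greedy matching is the classical alternating-path argument from online matching (Karp et al., 1990). Feldman & Zrnic (2021) adapt each record's participation to an individual Rényi budget, whereas our weights depend on the secret realized noise.

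**Classical Tools.** The outer algorithm is a one-step estimator (Bickel, 1975). Obtaining a column of $\Sigma^{-1}$ by regression is standard; see Meinshausen & Bühlmann (2006).

### 1.4 Organization

Appendix A analyzes steering, and Appendix B adds the filter and the test. Appendices C and D prove Theorems 1.3 and 1.4. Appendix E collects the private subroutines we use.

## A The Steering Mechanism

### A.1 Notation

Outside Appendix D, we assume the hypotheses of Theorem 1.3. Put

$$a=\frac d{n\varepsilon},\qquad\theta=\frac{n\varepsilon^2}d,\qquad\mu=\max\{a,\theta,1/d\}\le L^{-C}.$$

Then $\varepsilon=a\theta\le\mu^2$ and $d/n=a\varepsilon$. The parameters of the algorithm are

$$\eta=\frac1L,\quad\varepsilon_0=\Big(\frac12-\eta\Big)\varepsilon,\quad\ell=\max\{a^{1/2},d^{-1/4}\},\quad m=\frac{\mu^{1/6}}\varepsilon,\quad T=\lceil1/\mu\rceil,\quad q=32A+4.$$

We have $\ell\le\mu^{1/4}$. Since $a\ge d^{-A}$, we also have $\ell^{8A}\le a^2$.

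**Asymptotics.** We write $X\lesssim Y$ for $X\le L^{O(1)}Y$. A quantity is *tiny* if its norm is $\lesssim\mu^{1/8}$. An event holds *w.o.p.* (with overwhelming probability) if it fails with probability $e^{-\Omega(L^2)}$. This allows union bounds over $n^{O(1)}$ events.

Implied constants depend only on $A$, and $C$ is chosen last. Since $L\ge\log d\ge C\log2$, we may assume that $L$ is large. In particular, each tiny quantity below is at most $L^{-2}$.

**Indistinguishability.** For laws $P,P'$, write $P\preceq_xP'$ if $P(E)\le e^xP'(E)+e^{-\Omega(L^2)}$ for all $E$. This holds if $\log(dP/dP')\le x$ w.o.p. under $P$. For a bounded number of steps with $x\le1$, the parameters $x$ add under chaining and adaptive composition. In a composition we may disregard histories that, under the first input, w.o.p. do not occur.

**Matrices and tensors.** Positive definite matrices $S,S'$ are *near* if $\|S^{-1/2}S'S^{-1/2}-I\|_{\rm tr}\lesssim d/n$. This relation is symmetric and preserved by inversion.

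For a symmetric tensor of order $k$, let $\|\cdot\|_{\rm fl}$ be the largest operator norm among its $d^i\times d^{k-i}$ flattenings, $1\le i<k$. Let $\operatorname{Sym}$ average over permutations of the indices. Define

$$\tau_2(u)=\frac{md}{8n}u^{\otimes2},\qquad\tau_3(u)=u^{\otimes3}-\frac3d\operatorname{Sym}(u\otimes I),\qquad\tau_k(u)=u^{\otimes k}\quad(k=5,7,\dots,q-1).$$

**Definition A.1 (Incoherent and flat families).** Let $U=(u_j)$ be a family of at most $n$ unit vectors. Put $G=\sum_ju_j$ and $N(U)=\max_k\|\sum_j\tau_k(u_j)\|_{\rm fl}$. The family is *incoherent* if $|\langle u_i,u_j\rangle|\le\ell$ for all $i\ne j$. It is *flat* if in addition $N(U)\le3m$.

A flat family satisfies

$$\Big\|\sum_ju_ju_j^\top\Big\|\le\frac{24n}d,\qquad\|G\|\le\frac{5n}{\sqrt d}.\tag{1}$$

An incoherent family satisfies, for all coefficients $\gamma$ and all $k\ge2$,

$$\Big\|\sum_j\gamma_ju_j^{\otimes k}\Big\|_{\rm fl}\le\|\gamma\|_\infty+\ell\|\gamma\|_1,\qquad\Big\|\sum_j\gamma_ju_j\Big\|^2\le\|\gamma\|_1\big(\|\gamma\|_\infty+\ell\|\gamma\|_1\big).\tag{2}$$

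Indeed, for each $i\ge1$, the Gram matrix of the vectors $|\gamma_j|^{1/2}u_j^{\otimes i}$ has diagonal entries $|\gamma_j|$. Its off-diagonal part has Frobenius norm at most $\ell\|\gamma\|_1$. Cauchy–Schwarz now gives both bounds.

We will also change the geometry. Let $U$ be flat, let $Q\succ0$ with $Q^2$ near $I$, and put $\rho_j=\|Qu_j\|$. Since $|\rho_j-1|\le|u_j^\top(Q^2-I)u_j|$, we have $\max_j|\rho_j-1|\lesssim d/n$, and (1) gives $\sum_j|\rho_j-1|\lesssim1$. By (2),

$$|\gamma_j|\lesssim|\rho_j-1|\text{ for all }j\quad\Longrightarrow\quad\Big\|\sum_j\gamma_ju_j^{\otimes k}\Big\|_{\rm fl}\lesssim\ell,\quad\Big\|\sum_j\gamma_ju_j\Big\|\lesssim\sqrt\ell.\tag{3}$$

### A.2 Definition and Privacy

For $t\in[0,1]$ let

$$H_t(x)=\operatorname{erf}\Big(x\big/\sqrt{2(1+\eta-t)}\Big),\qquad c_k=H_0^{(k)}(0).$$

This function is odd, is bounded by $1$, and solves $\partial_tH+\frac12H''=0$. Its derivatives of bounded order are $\lesssim1$ in absolute value, and so is $xH_t''(x)$. For a standard Brownian motion $B$, the heat equation gives $\mathbb EH_t^{(k)}(B_t)=c_k$. Note that $c_k=0$ for even $k$, and $c_1=\sqrt{2/(\pi(1+\eta))}$.

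Given $U$, define a potential and a drift by

$$\Phi_t(w)=\sum_jH_t(\langle u_j,w\rangle)-\frac{c_3}{2d}\langle G,w\rangle(\|w\|^2-td),\qquad b_t=\varepsilon_0\nabla\Phi_t.$$

Explicitly,

$$\nabla\Phi_t(w)=\sum_jH_t'(\langle u_j,w\rangle)u_j-R_t(G,w),\qquad R_t(G,w)=\frac{c_3}{2d}\big[2\langle G,w\rangle w+(\|w\|^2-td)G\big].$$

The correction $R_t$ cancels the interference caused by the signal $G$ itself.

> **Algorithm 1: STEER$(S,V)$**
>
> **Input:** a matrix $S\succ0$ and nonzero vectors $V=(v_j)$.
>
> 1. Form the family $U(S,V)$ of unit vectors $u_j=S^{-1/2}v_j/\|S^{-1/2}v_j\|$.
> 2. Sample a standard Brownian motion $W$ in $\mathbb R^d$ at the times $0,1/T,\dots,1$.
> 3. Return $Y=S^{1/2}\big(W_1+\frac1T\sum_tb_t(W_t)\big)$.

Sums over $t$ always range over $0,1/T,\dots,1-1/T$. By rotation invariance, $\mathrm{STEER}(FSF^\top,FV)$ has the law of $F\cdot\mathrm{STEER}(S,V)$ for every invertible $F$.

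**Theorem A.2 (Privacy of STEER).** *Suppose $U(S,V)$ is flat.*

1. *If $V'$ arises from $V$ by at most two insertions or deletions, then $\mathrm{STEER}(S,V)\preceq_x\mathrm{STEER}(S,V')$ with $x=2\varepsilon_0+\text{tiny}\cdot\varepsilon$.*
2. *If $S'$ is near $S$, then $\mathrm{STEER}(S,V)\preceq_x\mathrm{STEER}(S',V)$ with $x=\text{tiny}\cdot\varepsilon$.*

The main step is the following bound on interference. Let $r_0=\varepsilon\mu^{-1/2}$, and note that $r_0\le\mu$.

**Lemma A.3 (The drift is locally almost constant).** *If $U$ is flat, then w.o.p., at every grid time $t$, the map $b_t$ has a tiny Lipschitz constant on the ball of radius $2r_0$ around $W_t$.*

### A.3 Proof of Lemma A.3

Write $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$, and let $Z,Z_1,Z_2,\dots$ be independent standard Gaussian vectors. We use two known inequalities.

- (Pisier, 1986.) For smooth $F$ with values in a normed space and $p\ge1$, we have $\|F(Z)-\mathbb EF(Z)\|_p\le\frac\pi2\|\nabla F(Z)[Z_1]\|_p$.
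- (Iterated noncommutative Khintchine; Haagerup & Pisier, 1993; Bandeira et al., 2025.) For a symmetric tensor $\mathcal T$ of order $k\ge2$ and $p\ge\max\{2,\log d\}$, the matrix $\mathcal T[Z_1,\dots,Z_{k-2}]$ satisfies $\|\mathcal T[Z_1,\dots,Z_{k-2}]\|_p\le C_kp^{(k-2)/2}\|\mathcal T\|_{\rm fl}$.

Fix $t$, take $p=L^2$, and set $X_k=\nabla^k\Phi_t(W_t)[Z_1,\dots,Z_{k-2}]$. Applying the first inequality in $W_t$ gives $\|X_k\|_p\le\|\mathbb E_WX_k\|_p+\frac\pi2\|X_{k+1}\|_p$. Iterating from $k=2$ and then applying the second inequality, we obtain

$$\|\nabla^2\Phi_t(W_t)\|_p\lesssim\sum_{k=2}^{q-1}\|\mathbb E\nabla^k\Phi_t(W_t)\|_{\rm fl}+\sup_w\|\nabla^q\Phi_t(w)\|_{\rm fl}.$$

For even $k$ the expected tensor is zero. Here the correction contributes only at $k=2$, by a term linear in $W_t$. For odd $k$ the expected tensor is $c_k\sum_j\tau_k(u_j)$. So the sum is $\lesssim m$.

The last tensor is $\sum_j\gamma_ju_j^{\otimes q}$ with $\|\gamma\|_\infty\lesssim1$. Let $K$ be the Gram matrix of $U$, with entrywise powers $K^{\circ i}$. For $i\le q/2$, the $i$-th flattening has norm at most

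$$\|\gamma\|_\infty\|K^{\circ i}\|^{1/2}\|K^{\circ(q-i)}\|^{1/2}.$$

Schur's product theorem gives $\|K^{\circ i}\|\le\|K\|$. Every row of $K$ has squared length at most $\|K\|$, and $q-i\ge16A+2$. Bounding row sums therefore gives $\|K^{\circ(q-i)}\|\le1+\ell^{16A}\|K\|$. By (1), the flattening has norm

$$\lesssim\sqrt{n/d}+\ell^{8A}\,n/d\le(\sqrt\theta+a)/\varepsilon\le m.$$

By Markov's inequality, $\|\nabla^2\Phi_t(W_t)\|\lesssim m$ w.o.p. Also, (1) shows that $\nabla^2\Phi_t$ has Lipschitz constant $\lesssim n/d+\|G\|/d\lesssim n/d$ in operator norm. On the ball we conclude that

$$\|\nabla b_t\|\lesssim\varepsilon m+\varepsilon r_0\,n/d=\mu^{1/6}+\theta\mu^{-1/2},$$

which is tiny. ∎

### A.4 Concluding Theorem A.2

By equivariance, assume $S=I$.

**Step 1: the second drift.** In case 1, let $b_t'$ be the drift of $V'$.

In case 2, put $Q=S'^{-1/2}$, let $\widetilde\Phi$ be the potential of the vectors $Qu_j/\rho_j$, and set $b_t'(w)=\varepsilon_0Q^{-1}\nabla\widetilde\Phi_t(Qw)$. Then $\mathrm{STEER}(S',V)$ outputs $\widetilde W_1+\frac1T\sum_tb_t'(\widetilde W_t)$, where $\widetilde W$ is a Brownian motion with covariance $S'$. By Lemma E.2, applied to the $T$ increments, we may replace $\widetilde W$ by a standard Brownian motion at cost $\text{tiny}\cdot\varepsilon$.

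It remains, in both cases, to compare the drifts $b$ and $b'$ under standard noise.

**Step 2: comparing the drifts.** We claim that w.o.p., for all grid times $t$ and all $w$ with $\|w-W_t\|\le r_0$,

$$b_t(w)-b_t'(w)=\varepsilon_0\sum_{u\in\Delta}\pm H_t'(\langle u,W_t\rangle)u+\text{tiny}\cdot\varepsilon.\tag{4}$$

In case 1, $\Delta$ consists of the at most two changed unit vectors, each with a fixed sign. In case 2, $\Delta$ is empty.

In case 1, w.o.p. all such $w$ satisfy $|\langle u,w\rangle|\lesssim1$ for $u\in\Delta$, and $|\|w\|^2-td|\lesssim\sqrt d$. Hence $\|R_t(u,w)\|\lesssim d^{-1/2}$. Replacing $w$ by $W_t$ inside $H_t'$ costs $\lesssim r_0$. This proves (4).

In case 2, put $\widetilde G=\sum_ju_j/\rho_j$. Then

$$\frac{b_t'(w)}{\varepsilon_0}=\sum_j\frac1{\rho_j}H_t'\Big(\frac{\langle u_j,Q^2w\rangle}{\rho_j}\Big)u_j-\frac{c_3}{2d}\big[2\langle\widetilde G,Q^2w\rangle w+(\|Qw\|^2-td)\widetilde G\big].$$

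By (3) and $\|w\|^2=O(d)$, replacing every $\rho_j$ by $1$ changes this by a tiny vector. The resulting expression differs from $\nabla\Phi_t(Q^2w)$ by

$$\frac{c_3}{2d}\big[2\langle G,Q^2w\rangle(Q^2-I)w+\big(w^\top(Q^4-Q^2)w\big)G\big].$$

Since $\|Q^2-I\|_{\rm tr}\lesssim d/n$, Gaussian tail bounds show that w.o.p., for all $w$ under consideration,

$$|\langle G,Q^2w\rangle|\lesssim\|G\|,\qquad\|(Q^2-I)w\|\lesssim d/n,\qquad|w^\top(Q^4-Q^2)w|\lesssim d/n.$$

The difference therefore has norm $\lesssim\|G\|/n\lesssim d^{-1/2}$. Finally, $\|Q^2w-w\|\le\varepsilon$, so Lemma A.3 gives $b_t(Q^2w)-b_t(w)=\text{tiny}\cdot\varepsilon$. This proves (4).

**Step 3: the likelihood ratio.** Let $\zeta_t=W_{t+1/T}-W_t$. We compare the laws of the entire sequence $Y_t=\zeta_t+b_t(W_t)/T$, whose sum is the output.

The map $\zeta\mapsto(Y_t)$ is a triangular bijection with Jacobian determinant $1$. Let $\zeta'$, with path $W'$, be the noise that produces the same sequence under $b'$. Then

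$$\zeta_t'=\zeta_t+D_t/T,\qquad D_t=b_t(W_t)-b_t'(W_t'),$$

and $D_t$ is determined by the path $W$ up to time $t$. The log-likelihood ratio is

$$\frac T2\sum_t\big(\|\zeta_t'\|^2-\|\zeta_t\|^2\big)=\sum_t\langle D_t,\zeta_t\rangle+\frac1{2T}\sum_t\|D_t\|^2.\tag{5}$$

Work on the events of Lemma A.3 and (4), and let $h\lesssim\varepsilon$ bound the norm of (4). We show by induction that $\|D_t\|\le2h$. If this holds before time $t$, then $\|W_t'-W_t\|\le2h\le r_0$. In the decomposition

$$D_t=[b_t(W_t)-b_t(W_t')]+[b_t(W_t')-b_t'(W_t')],$$

the first bracket is $\text{tiny}\cdot h$ and the second has norm at most $h$. This completes the induction, and also shows that

$$D_t=\varepsilon_0\sum_{u\in\Delta}\pm H_t'(\langle u,W_t\rangle)u+E_t,\qquad\|E_t\|\le\nu\varepsilon,$$

for a deterministic tiny $\nu$.

**Step 4: bounding the privacy loss.** The quadratic term in (5) is $\lesssim\varepsilon^2$. The martingale $\sum_t\mathbf 1\{\|E_t\|\le\nu\varepsilon\}\langle E_t,\zeta_t\rangle$ is sub-Gaussian with variance proxy $\nu^2\varepsilon^2$. So the terms $E_t$ contribute $\text{tiny}\cdot\varepsilon$ w.o.p.

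For $u\in\Delta$, the process $B_t=\langle u,W_t\rangle$ is a standard Brownian motion. Itô's formula gives

$$\int_0^1H_t'(B_t)\,dB_t=H_1(B_1)\in[-1,1].$$

Rounding $t$ down to the grid changes the integrand by $\lesssim T^{-1/2}$, uniformly and w.o.p. The same truncation argument then shows that $|\sum_tH_t'(B_t)\langle u,\zeta_t\rangle|\le1+\text{tiny}$ w.o.p.

Thus (5) is at most $|\Delta|\varepsilon_0+\text{tiny}\cdot\varepsilon$ w.o.p. ∎

## B The Filter-Test-Steer Privacy Mechanism

We now remove the flatness assumption. The procedure GEOMETRY (Lemma E.3) uses an auxiliary block of vectors to produce a secret matrix $S$ and a privately releasable sketch $\Pi$. The sketch has $\lceil L^2/\ell^2\rceil$ independent $\mathcal N(0,S^{-1})$ rows.

> **Algorithm 2: FTS**
>
> **Input:** an auxiliary block, and at most $n$ main vectors $v_j$.
>
> 1. Run GEOMETRY on the auxiliary block. If it rejects, return REJECT.
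> 2. *Filter.* Discard zero vectors. Join $i$ and $j$ if $|\cos\angle(\Pi v_i,\Pi v_j)|>\ell/2$. Scan the edges in lexicographic order, matching the endpoints whenever both are free. Let $V$ consist of the unmatched vectors.
> 3. *Test.* If $\min\{\mathrm{SCORE}(U(S,V)),2m\}+\mathrm{Lap}(L\mu^{1/5}/\varepsilon)>m$, return REJECT.
> 4. *Steer.* Return $\mathrm{STEER}(S,V)$.

**Theorem B.1 (Privacy of FTS).** *FTS is $(\varepsilon,\delta)$-DP with respect to all of its input vectors.*

The proof uses two lemmas. The second supplies the function SCORE.

**Lemma B.2 (The filter is stable).** *Deleting a vertex from a graph changes the set of unmatched vertices in exactly one element.*

**Lemma B.3 (The score is stable).** *There is a rotation-invariant function $\mathrm{SCORE}$, computable in polynomial time, with the following properties.*

1. *If $U$ is incoherent, then $N(U)-1\le\mathrm{SCORE}(U)\le N(U)+m/4$.*
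2. *Incoherent families that differ by one insertion have scores that differ by $\lesssim\mu^{1/4}$.*
3. *If $U(S,V)$ is flat, $U(S',V)$ is incoherent and $S'$ is near $S$, then their scores differ by $\lesssim\mu^{1/4}$.*

### B.1 Proof of Lemma B.2

Run the two scans together, regarding the deleted vertex as never free in the second. Initially the free sets differ in one vertex. This remains so after any edge that both runs treat alike.

If only one run matches an edge, then the differing vertex is an endpoint of that edge. Afterwards it is free in neither run, and the other endpoint is free in exactly one. So the free sets always differ in exactly one vertex. ∎

### B.2 Proof of Lemma B.3

**The score.** Let $M(u)$ be block diagonal, with a block $\left(\begin{smallmatrix}0&F\\F^\top&0\end{smallmatrix}\right)$ for each flattening $F$ of each $\tau_k(u)$. Its dimension is $d^{O(1)}$. The matrix $M=\sum_jM(u_j)$ satisfies $\lambda_{\max}(M)=\|M\|=N(U)$. Put

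$$s=\varepsilon^{-1/2},\qquad f(M)=s\log\operatorname{tr}e^{M/s},\qquad P=\nabla f(M).$$

Then $\|P\|_{\rm tr}=1$ and $0\le f(M)-N(U)\le O(sL)$. Moreover, $\|\nabla f(M)-\nabla f(M')\|_{\rm tr}\le\|M-M'\|/s$ (Nesterov, 2007). Define

$$p_j=\langle P,M(u_j)\rangle,\qquad\psi(p)=\operatorname{sign}(p)(|p|-5\ell)_+,\qquad\mathrm{SCORE}(U)=f(M)-\sum_j\psi(p_j).$$

**Few records are influential.** The correction in $\tau_3$ has Frobenius norm at most $3/\sqrt d\le3\ell$, and $md/(8n)\le1$. Apply (2) with coefficients $\pm1$ on an index set $J$. For incoherent $U$ and every symmetric $X$, this gives

$$\sum_{j\in J}|\langle X,M(u_j)\rangle|\le\|X\|_{\rm tr}(1+4\ell|J|).\tag{6}$$

Take $X=P$ and $J=\{j:|p_j|>5\ell\}$. We get $|J|\le1/\ell$ and $\sum_j|\psi(p_j)|\le1$. Since $s\le\mu/\varepsilon$, part 1 follows.

In the rest of the proof, primes refer to the second family. Let $J$ be the set of common indices at which $\psi(p_j)$ or $\psi(p_j')$ is nonzero, so that $|J|\le2/\ell$.

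**Inserting a vector.** Let $u_0$ be the new vector. Since $\|M(u_0)\|\le2$, smoothness gives $f(M')-f(M)=p_0'+O(1/s)$. Also $|p_0'-\psi(p_0')|\le5\ell$. By (6), the remaining terms change by at most

$$\sum_{j\in J}|p_j-p_j'|\le9\|P-P'\|_{\rm tr}=O(1/s).$$

The total is $O(\ell+\sqrt\varepsilon)$, proving part 2.

**Changing the geometry.** By rotation invariance, assume $S=I$. Then $u_j'=Qu_j/\rho_j$ with $Q=S'^{-1/2}$. We claim that for every $k$,

$$\Big\|\sum_j\tau_k(u_j')-Q^{\otimes k}\sum_j\tau_k(u_j)\Big\|_{\rm fl}\lesssim\ell.$$

For the pure tensor powers, this is (3) with $\gamma_j=\rho_j^{-k}-1$. For $k=3$ there is the additional term

$$\frac3d\operatorname{Sym}\big(QG\otimes(Q^2-I)-(G'-QG)\otimes I\big).$$

By (3), $\|G'-QG\|\lesssim1$. Together with (1), this bounds the Frobenius norm of the additional term by $\lesssim d^{-1/2}$, proving the claim.

Applying $Q^{\otimes k}$ changes a tensor by a relative amount $\lesssim d/n$ in $\|\cdot\|_{\rm fl}$. Hence $\|M'-M\|\lesssim\ell+md/n\lesssim\ell$, and $f$ changes by at most this much. Moreover, $\|M(u_j')-M(u_j)\|\lesssim d/n$ for every $j$. By (6),

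$$\sum_{j\in J}|p_j-p_j'|\lesssim\frac\ell s+\frac d{n\ell}\lesssim\ell.$$

This proves part 3. ∎

### B.3 Concluding Theorem B.1

Fix neighboring inputs. We analyze the release of the sketch, the test result and the output together.

By the Johnson–Lindenstrauss lemma, w.o.p. the cosine of $\Pi v,\Pi v'$ is within $\ell/4$ of the cosine of $S^{-1/2}v,S^{-1/2}v'$, for all nonzero main vectors $v,v'$ in either input. Every independent set in either graph then has whitened correlations at most $3\ell/4$. It is therefore incoherent under $S$ and under every $S'$ near $S$. Unmatched vertices form an independent set, because the matching is maximal.

The threshold $m$ is at least $L^2$ times the scale of the Laplace noise. So if the score is at least $2m$, the test rejects w.o.p. If the score is below $2m$, the family is flat by Lemma B.3(1). We may thus assume flatness under the first input when analyzing Step 4.

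*A main vector changes.* The matrix $S$ and the law of $\Pi$ are unchanged. Given $\Pi$, the two graphs agree once the changed vertex is deleted. By Lemma B.2, $V$ and $V'$ differ by at most two insertions or deletions, through an incoherent intermediate family. By Lemma B.3(2), the score changes by at most $\mu^{1/5}$, so the test costs $\eta\varepsilon$. By Theorem A.2(1), the total cost is

$$\eta\varepsilon+2\varepsilon_0+\text{tiny}\cdot\varepsilon\le\varepsilon.$$

*An auxiliary vector changes.* By Lemma E.3, Step 1 costs $\varepsilon/2$, and we may assume that $S,S'$ are near. Given $\Pi$, the family $V$ is the same under both inputs. If both scores are at least $2m$, the truncated scores agree. Otherwise one family is flat, and Lemma B.3(3) applies. The test again costs $\eta\varepsilon$. By Theorem A.2(2), the total cost is below $\varepsilon$.

In both cases the additive error is $e^{-\Omega(L^2)}\le\delta$. ∎

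## C FTSR: Filter-Test-Steer for Linear Regression

### C.1 The FTSR Algorithm

Set aside $\lfloor L^3\rfloor$ *blocks* of $2\lfloor n/(2L^4)\rfloor$ records each. The other $n_0\ge(1-\eta)n$ records are the *main* records. Put

$$g=\frac{2\varepsilon_0n_0}{\pi\sqrt{(1+\eta)d}}.$$

The private subroutines VARIANCE and ROUGH are given in Lemmas E.3 and E.5. Each call uses fresh blocks, and $O(L^2)$ blocks are needed in total. If a call rejects, or if $Y=0$ below, the algorithm returns $0$.

> **Algorithm 3: FTSR**
>
> 1. Let $\beta_0$ be the output of ROUGH on records $(x,y)$. Let $\hat\sigma^2$ be the output of VARIANCE on residuals $y-x^\top\beta_0$.
> 2. Run FTS with one block of covariates and the main vectors $v_j=\operatorname{sign}(y_j-x_j^\top\beta_0)x_j$. Call the output $Y$.
> 3. Let $z_0=Y/\|Y\|^2$, and let the columns of $F$ be a basis of $Y^\perp$. Run ROUGH on records $(F^\top x,\,x^\top z_0)$ to get $\hat\gamma$. Set $\hat z=z_0-F\hat\gamma$.
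> 4. Let $\hat s^2$ be the output of VARIANCE on values $x^\top\hat z$.
> 5. Return $\hat\beta=\beta_0+\hat\sigma\hat z/(g\hat s^2)$.

### C.2 Utility Analysis

**Lemma C.1 (Accuracy of FTS).** *Condition on $\beta_0$, and suppose that $e=(\beta^\star-\beta_0)/\sigma$ satisfies $\|e\|_\Sigma\lesssim a$. Then w.o.p. Step 2 returns a vector $Y$ with*

$$\|\Sigma^{-1}Y-ge\|_\Sigma\le(1+\text{tiny})\sqrt d.$$

*Proof.* By Lemma E.3, w.o.p. GEOMETRY accepts and its matrix $S$ is accurate. Condition on $S$. The rest of FTS is equivariant, so we may assume $\Sigma=I$ and $\|S-I\|\lesssim\mu$.

For a main record, let $\tilde u=S^{-1/2}x/\|S^{-1/2}x\|$. Its whitened vector is $u=\pm\tilde u$. Given $x$, the sign has mean $\chi(x)=\operatorname{erf}(\langle x,e\rangle/\sqrt2)$.

Fix a unit vector $\xi$ and a symmetric matrix $\Xi$ with $\|\Xi\|_F=1$. Concentration of Gaussian linear and quadratic forms gives, w.o.p.,

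$$|\chi(x)|\lesssim a,\qquad\big|\chi(x)-\sqrt{2/\pi}\,\langle x,e\rangle\big|\lesssim a^3,\tag{7}$$

$$\big|\sqrt d\,\langle\tilde u,\xi\rangle-\langle x,\xi\rangle\big|\lesssim\sqrt\mu,\qquad\big|\tilde u^\top\Xi\tilde u-\operatorname{tr}\Xi/d\big|\lesssim\sqrt{\mu/d}.\tag{8}$$

For (8), put $z=S^{-1/2}x$, and use $|\|z\|^2/d-1|\lesssim\sqrt\mu$, $|z^\top\Xi z-\operatorname{tr}\Xi|\lesssim1+\mu\sqrt d$ and $|\operatorname{tr}\Xi|\le\sqrt d$. The exceptional events contribute $e^{-\Omega(L^2)}$ to the expectations below, which the stated errors absorb.

**The filter removes nothing.** By (8), w.o.p. all pairwise correlations are $\lesssim d^{-1/2}$, and hence below $\ell/4$. By the accuracy of the sketch, the graph has no edges. We may therefore analyze the unfiltered i.i.d. family $U$.

**The test accepts.** Gaussian covariance concentration gives $\|\sum_ju_ju_j^\top\|\le2n/d$ w.o.p. So the term $k=2$ in $N(U)$ is at most $m/4$.

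For the odd terms, view $u^{\otimes i}$ as a vector and let $K_i=\|\mathbb E\,u^{\otimes i}(u^{\otimes i})^\top\|$. By (8), $K_1\lesssim1/d$. Passing to the Frobenius norm gives $K_i\le(\mathbb E\langle u,u'\rangle^{2i})^{1/2}\lesssim d^{-i/2}$, where $u'$ is an independent copy. Thus $K_i\lesssim1/d$ for all $i$.

The correction in $\tau_3$ has norm $O(d^{-1/2})$. By the matrix Bernstein inequality, w.o.p. each flattening of $\sum_j\tau_k(u_j)$ is within $\lesssim\sqrt{n/d}=\sqrt\theta/\varepsilon$ of its mean.

Since $k$ is odd, $\mathbb E\tau_k(u)=\mathbb E[\chi(x)\tau_k(\tilde u)]$. For $k\ge5$, one side of every flattening has order at least three. Then (7) and Cauchy–Schwarz give

$$\|\mathbb E\tau_k(u)\|_{\rm fl}\lesssim a\max_i\sqrt{K_iK_{k-i}}\lesssim ad^{-5/4}.$$

For $k=3$, the pairing of $\tau_3(\tilde u)$ with $\xi\otimes\Xi$ is

$$\langle\tilde u,\xi\rangle\big(\tilde u^\top\Xi\tilde u-\operatorname{tr}\Xi/d\big)-\frac2d\langle\tilde u,\Xi\xi\rangle.$$

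By (8), its absolute value is $\lesssim\sqrt\mu/d$ w.o.p. Hence $\|\mathbb E\tau_3(u)\|_{\rm fl}\lesssim a\sqrt\mu/d$.

Since $na=d/\varepsilon$, all odd terms in $N(U)$ are $\lesssim\mu^{1/4}/\varepsilon$. Thus $N(U)\le m/4$, the score is at most $m/2$, and the test accepts w.o.p.

**The drift estimates $e$.** Condition on $W$, and put $w=W_t/\sqrt d$. With overwhelming probability, at every grid time,

$$|\|w\|^2-t|\lesssim d^{-1/2},\qquad|\langle w,e\rangle|\lesssim ad^{-1/2}.$$

Apply (7) and (8) in each fixed direction, and then integrate by parts twice:

$$\begin{aligned}\sqrt d\;\mathbb E\big[H_t'(\langle u,W_t\rangle)u\big]&=\sqrt{2/\pi}\;\mathbb E\big[H_t'(\langle x,w\rangle)xx^\top\big]e+\text{tiny}\cdot a\\&=\sqrt{2/\pi}\,\Big(\mathbb EH_t'(\langle x,w\rangle)\,e+\mathbb EH_t'''(\langle x,w\rangle)\,\langle w,e\rangle w\Big)+\text{tiny}\cdot a\\&=\sqrt{2/\pi}\;c_1e+\text{tiny}\cdot a.\end{aligned}$$

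Since $\varepsilon na/\sqrt d=\sqrt d$, the conditional mean of

$$\varepsilon_0\sum_j\frac1T\sum_tH_t'(\langle u_j,W_t\rangle)u_j$$

is $ge+\text{tiny}\cdot\sqrt d$. Its summands over $j$ are independent and have norm $\lesssim\varepsilon$. By the variance bound and bounded differences, w.o.p. it deviates from its mean by $\lesssim\varepsilon\sqrt n=\sqrt{\theta d}$.

The same argument without the weights gives $\varepsilon\|G\|\lesssim\sqrt d$. As $G$ is independent of $W$, w.o.p. $\varepsilon_0\|R_t(G,W_t)\|\lesssim\varepsilon\|G\|/\sqrt d\lesssim1$.

Finally, $\|ge\|\lesssim\sqrt d$ and $S^{1/2}=I+\text{tiny}$. Altogether,

$$Y=ge+W_1+\text{tiny}\cdot\sqrt d,$$

and $\|W_1\|=(1+\text{tiny})\sqrt d$ w.o.p. ∎

### C.3 Proof of Theorem 1.3

**Privacy.** Each record enters at most one $(\varepsilon,\delta)$-DP subroutine, after a transformation that depends only on earlier outputs. The other subroutines use disjoint records. So FTSR is $(\varepsilon,\delta)$-DP by Theorem B.1 and Lemmas E.3 and E.5.

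**Utility.** The following events hold together with probability at least $1-2e^{-2L}-e^{-\Omega(L^2)}\ge1-\delta$.

By Lemma E.5, $\|e\|_\Sigma\lesssim a$. The residuals in Step 1 are centered Gaussians with variance $\sigma^2(1+\|e\|_\Sigma^2)$, so $\hat\sigma=(1+\text{tiny})\sigma$. Lemma C.1 applies and, in particular, gives $\|\Sigma^{-1}Y\|_\Sigma\lesssim\sqrt d$. The output of STEER has a density, so $Y\ne0$ almost surely.

Condition on $Y$, and let $z^\star=\Sigma^{-1}Y/(Y^\top\Sigma^{-1}Y)$. Then $\Sigma^{-1}Y=z^\star/\|z^\star\|_\Sigma^2$. Since $z_0-z^\star\perp Y$, we can write $z_0-z^\star=F\gamma^\star$, so

$$x^\top z_0=(F^\top x)^\top\gamma^\star+x^\top z^\star.$$

The last term is independent of $F^\top x$, because $F^\top\Sigma z^\star=0$. Step 3 therefore sees a linear Gaussian model with noise level $\|z^\star\|_\Sigma$.

By Lemma E.5, $\|\hat z-z^\star\|_\Sigma\lesssim a\|z^\star\|_\Sigma$. By Lemma E.3, $\hat s^2=(1+\text{tiny})\|z^\star\|_\Sigma^2$. Hence $\|\hat z/\hat s^2-\Sigma^{-1}Y\|_\Sigma\le\text{tiny}\cdot\sqrt d$. Combining this with Lemma C.1,

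$$\frac{\|\hat\beta-\beta^\star\|_\Sigma}\sigma\le(1+\text{tiny})\frac{\sqrt d}g\le\frac{(1+\text{tiny})\sqrt{1+\eta}}{(1-2\eta)(1-\eta)}\cdot\frac{\pi d}{n\varepsilon}\le\Big(1+\frac5L\Big)\frac{\pi d}{n\varepsilon}.$$

**Time Complexity.** The graph has at most $n$ vertices, the grid has $T\le d$ steps, and the score uses matrices of dimension $d^{O(A)}$. All subroutines run in polynomial time. ∎

## D Optimality of the Constant

*Proof of Theorem 1.4.* We may assume that $d>16$ and that the estimator always returns a vector. Set

$$s=d^{-1/4},\qquad\Lambda=\frac{n\varepsilon e^{2\varepsilon}}\pi,\qquad R=\frac{(1-2s)d}\Lambda\le\pi,\qquad V(v)=v\min\{1,(R/\|v\|)^{sd}\}.$$

The vector field $V$ is Lipschitz, and $\|V\|\le R$. Draw $\beta^\star\sim\mathcal N(0,I)$. Below, $V$ and its divergence are evaluated at $\hat\beta-\beta^\star$.

**Integration by parts.** The score of a record $z=(x,y)$ is $\varphi(z)=(y-x^\top\beta^\star)x$. Integrating by parts in $\beta^\star$, with the data and the output held fixed, gives

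$$\mathbb E\operatorname{div}V=\sum_{i=1}^n\mathbb E\langle\varphi(z_i),V\rangle-\mathbb E\langle\beta^\star,V\rangle.\tag{9}$$

**One record.** Fix $\beta^\star$ and all records except $z_i=z$. Let $\mathbb E^z$ denote expectation over the output when this record is $z$. Define the function of the output

$$F_z=\langle\varphi(z),V\rangle_+\in[0,R\|\varphi(z)\|].$$

Let $\bar z$ be $z$ with its residual negated. It has the same law as $z$, and $\varphi(\bar z)=-\varphi(z)$. Splitting into positive and negative parts gives

$$\mathbb E_z\mathbb E^z\langle\varphi(z),V\rangle=\mathbb E_z\big[\mathbb E^zF_z-\mathbb E^{\bar z}F_z\big].$$

Let $z'$ be an independent copy of $z$. Applying privacy to the pairs $(z,\bar z)$ and $(\bar z,z')$ yields

$$\mathbb E^zF_z-\mathbb E^{\bar z}F_z\le(e^\varepsilon-1)e^\varepsilon\,\mathbb E^{z'}F_z+e^\varepsilon\delta R\|\varphi(z)\|.$$

For a fixed output, $\langle\varphi(z),V\rangle$ is $\|V\|$ times a product of two independent standard Gaussians. Its positive part has mean $\|V\|/\pi$. Also $\mathbb E\|\varphi(z)\|\le\sqrt d$ and $e^\varepsilon-1\le\varepsilon e^\varepsilon$. Substituting into (9) and using $n\delta\le1$, we obtain

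$$\mathbb E\big[\operatorname{div}V-\Lambda\|V\|\big]\le3R\sqrt d+R\sqrt d\le4\pi\sqrt d.\tag{10}$$

**The integrand.** Put $r=\|\hat\beta-\beta^\star\|$ and $R_1=(1-s)d/\Lambda$. For $r<R$, the integrand in (10) equals $d-\Lambda r\ge2sd$. For $r>R$, it equals $(R/r)^{sd}\big((1-s)d-\Lambda r\big)$. This is nonnegative up to $R_1$. Beyond $R_1$ it is at least

$$-\Lambda r(R/r)^{sd}\ge-\Lambda R_1(R/R_1)^{sd}\ge-d(1-s)^{sd}\ge-de^{-\sqrt d}.$$

The event $r=R$ has probability zero, since the posterior of $\beta^\star$ has a density. Thus (10) gives

$$2d^{3/4}\Pr[r\le R]\le4\pi\sqrt d+de^{-\sqrt d}.$$

So $\Pr[r\le R]=O(d^{-1/4})$ on average over $\beta^\star$, and hence for some $\beta^\star$. ∎

## E Basic Mechanisms for Privacy

### E.1 Stable Geometry

**Fact E.1 (StableCovariance; Brown et al., 2023).** *There are an absolute constant $c>0$ and a deterministic polynomial-time algorithm with the following guarantees. Given vectors $x_1,\dots,x_{2M}$, a threshold $\lambda\ge1$ and a positive integer $k\le cM/\lambda$, it returns a matrix $S$ and a score in $\{0,\dots,k\}$.*

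1. *Replacing one vector changes the score by at most $2$. If both scores are below $k$, then $S,S'\succ0$ and $\|S^{-1/2}S'S^{-1/2}-I\|_{\rm tr}=O(\lambda/M)$.*
2. *Let $z_i=(x_i-x_{M+i})/\sqrt2$ and $\bar S=\frac1M\sum_iz_iz_i^\top$. If $\bar S\succ0$ and $z_i^\top\bar S^{-1}z_i\le\lambda$ for all $i$, then the score is $0$ and $S=\bar S$.*

**Lemma E.2 (Gaussian draws are private).** *If $S,S'$ are near and $r\lesssim1/a$, then $\mathcal N(0,S)^{\otimes r}\preceq_x\mathcal N(0,S')^{\otimes r}$ with $x=\text{tiny}\cdot\varepsilon$.*

*Proof.* Let $1+\nu_i$ be the eigenvalues of $S'^{-1}S$, so that $\|\nu\|_2\lesssim a\varepsilon$. The log-likelihood ratio is distributed as $\frac12\sum_{l\le r}\sum_i\big(\nu_iZ_{li}^2-\log(1+\nu_i)\big)$, with independent standard Gaussians $Z_{li}$. By Bernstein's inequality, w.o.p. it is $\lesssim r\|\nu\|_2^2+\sqrt r\,\|\nu\|_2\lesssim\sqrt a\,\varepsilon$. ∎

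The procedure GEOMETRY runs Fact E.1 on a block, with $\lambda=dL^2$ and $k=\lceil L^2/\varepsilon\rceil$. The condition $k\le cM/\lambda$ holds because $a\le L^{-C}$. It rejects if the score equals $k$, or if the score plus $\mathrm{Lap}(8/\varepsilon)$ exceeds $k/2$. Otherwise it draws a matrix $\Pi$ with $r=\lceil L^2/\ell^2\rceil$ independent $\mathcal N(0,S^{-1})$ rows. In dimension one, VARIANCE runs GEOMETRY and returns $r/\|\Pi\|^2$.

**Lemma E.3 (GEOMETRY and VARIANCE).** *Consider blocks of vectors of dimension at most $d$.*

1. *On neighboring blocks, the released values (REJECT or $\Pi$) satisfy $\preceq_{\varepsilon/2}$. Moreover, either $S,S'$ are near or both runs reject w.o.p.*
2. *On i.i.d. $\mathcal N(0,\Sigma)$ vectors, w.o.p. GEOMETRY accepts and $\|\Sigma^{-1/2}S\Sigma^{-1/2}-I\|\lesssim\mu$.*
3. *VARIANCE is $(\varepsilon,\delta)$-DP. On centered Gaussian data, w.o.p. it has tiny relative error.*

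*Proof.* If either score equals $k$, then both are at least $k-2$, and both runs reject w.o.p. Otherwise the matrices are near. The Laplace test then costs $\varepsilon/4$, and Lemma E.2 applies to $S^{-1},S'^{-1}$. This proves part 1.

Gaussian concentration shows that w.o.p. $\bar S$ has relative spectral error $\lesssim\sqrt{d/n}\le\mu$ and the hypothesis of Fact E.1(2) holds. This proves part 2.

For part 3, combine parts 1 and 2 with the fact that $S\|\Pi\|^2/r=1+O(\ell)$ w.o.p. ∎

### E.2 A Rough Regression Estimate

**Fact E.4 (STAR; Rubinstein et al., 2026, Theorem 1.3).** *For $\alpha\le1$ and $\log(1/\delta)\le\sqrt d$, there is a polynomial-time $(\varepsilon,\delta)$-DP algorithm that achieves error $\alpha$ under Definition 1.2, with probability at least $2/3$, from $\widetilde O\big(d/\alpha^2+d\log(1/\delta)/(\alpha\varepsilon)\big)$ samples.*

**Lemma E.5 (ROUGH).** *In dimension $d$ or $d-1$, there is a polynomial-time $(\varepsilon,\delta)$-DP algorithm that uses $O(L^2)$ blocks and has error $\lesssim a$ under Definition 1.2, with probability at least $1-e^{-2L}$.*

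*Proof.* Since $d/n\le a^2$, one block suffices for STAR to reach an error $\alpha_1\lesssim a$. Run it on $\Theta(L)$ blocks, replacing any rejection by $0$. With probability at least $1-e^{-3L}$, more than half of the candidates have error at most $\alpha_1$.

For each pair of distinct candidates $\beta,\beta'$, estimate $\|\beta-\beta'\|_\Sigma$ by running VARIANCE on the values $x^\top(\beta-\beta')$ from a fresh block. With overwhelming probability, all estimates are within a factor of $2$.

Return the candidate whose estimated radius for covering more than half of the candidates is smallest. A good candidate has estimated radius at most $4\alpha_1\sigma$. The chosen candidate is therefore within $8\alpha_1\sigma$ of some good one, and has error at most $9\alpha_1$. Each record enters one private call, so the procedure is $(\varepsilon,\delta)$-DP. ∎
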